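# Estimates on the Domain of the Implicit Function Theorem: A Short Proof by Secant Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a twice continuously differentiable equation between finite-dimensional spaces whose derivative in the unknown is invertible at a base point. Jindal, Chatterjee and Banavar used the mapping degree to show that two explicit inequalities certify a domain for the implicit function. In this article we prove their theorem, with the same hypotheses and constants, from one secant identity and the fact that a continuous function on a compact set has a minimum. The proof invokes no degree theory, fixed point theorem or Taylor expansion, and it does not assume the local Implicit or Inverse Function Theorem. We then deduce that the second inequality can be omitted and the first made nonstrict, and we show that the resulting condition is optimal for the constants involved.

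**Keywords:** Implicit Function Theorem, explicit estimates, secant slopes

## 1 Introduction

The *Implicit Function Theorem* (ImFT) says that a nondegenerate solution of an equation persists when the parameters are slightly perturbed. Its usual statement does not say how large the perturbation may be. Questions of robustness, such as the admissible variation of the load in a power network, require an explicit bound.

Holtzman [1] obtained such bounds from the variation of a first derivative. Chang et al. [2] treated analytic maps, and Papi [3] treated Lipschitz maps. The constructive ImFT of Sander and Wanner (see [4, Theorem 2.1]) uses Lipschitz bounds on the first derivatives. It requires the relative variation of the derivative in the unknown to be at most $1/2$.

For $\mathcal C^2$ maps, Jindal et al. [5, Theorem 3.3] gave an estimate that allows any relative variation below $1$. It consists of two inequalities in five constants, and Gupta et al. [6] recently applied it to Lyapunov–Schmidt reduction. The proof in [5] deforms the map to its affine approximation and computes a topological degree. It then counts the zeros with the help of the Inverse Function Theorem, and takes regularity from the local ImFT.

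The simplest earlier method we know of that reaches the same constants is the Newton–Kantorovich contraction argument [7, 8]. Once the parameter is frozen, the inequalities of [5] take the form of the radii conditions of validated numerics; see Breden and Chu [9, Theorem 47]. That method proves that a simplified Newton map preserves a ball and contracts it, and then applies Banach's theorem. Dependence on the parameter needs a second argument. For instance, Ye et al. [10, Appendix A], who work with contraction constant $1/2$, prove continuity and then appeal to the local ImFT.

In this article a single identity takes the place of all these stages. Evaluated at the base point, it shows that a Newton step stays in the ball. Evaluated across that step, it shows that the smallest residual is zero. Evaluated at two solutions, it gives uniqueness and the derivative together.

The individual ideas are classical. The identity is Hadamard's lemma, and the Newton step is that of the contraction method. Minimizing the residual is the usual proof of the compact case of Edelstein's theorem [11]. Reading a derivative off a continuous slope goes back to Carathéodory, and Arora et al. [12] use this approach to differentiate fixed points with respect to parameters. Our contribution is to combine these ideas into a short, self-contained proof that retains the exact constants of [5].

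### 1.1 Contributions

(i) We prove the main theorem of [5], restated as Theorem 3.1, at full strength and for arbitrary norms. The entire argument consists of Lemma 2.1 and the proof in Section 3.

(ii) We deduce that the nonstrict form of its first inequality suffices by itself (Corollary 4.1). A scalar example shows that no weaker condition on the same five constants does (Proposition 4.2).

### 1.2 Notations

We fix arbitrary norms on $\mathbb R^n$ and $\mathbb R^m$. The open ball with center $z$ and radius $r$ is $\mathsf B(z,r)$, and its closure is $\operatorname{cl}\mathsf B(z,r)$. The identity of $\mathbb R^m$ is $I$. Linear and bilinear maps carry the induced norms. Partial derivatives are written $\mathrm D_x$ and $\mathrm D_y$. For a $\mathcal C^2$ map $f$, the two mixed derivatives define the same bilinear map on $\mathbb R^n\times\mathbb R^m$, which we denote by $\mathrm D_x\mathrm D_yf$.

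## 2 Secant Slopes: Preliminaries

Let $\Omega\subset\mathbb R^n\times\mathbb R^m$ be compact and convex, and let $F$ be an $\mathbb R^m$-valued $\mathcal C^1$ map on a neighborhood of $\Omega$. The *secant slopes* of $F$ between $p=(x,y)$ and $p'=(x',y')$ in $\Omega$ are the averages

$$
P(p,p'):=\int_0^1 \mathrm D_xF\big(p+t(p'-p)\big)\,\mathrm dt,\qquad
Q(p,p'):=\int_0^1 \mathrm D_yF\big(p+t(p'-p)\big)\,\mathrm dt .
$$

**Lemma 2.1** (Hadamard). *The maps $P$ and $Q$ are continuous on $\Omega\times\Omega$, with $P(p,p)=\mathrm D_xF(p)$ and $Q(p,p)=\mathrm D_yF(p)$, and*

$$
F(p')-F(p)=P(p,p')(x'-x)+Q(p,p')(y'-y). \tag{2.1}
$$

*Proof.* Continuity follows from the uniform continuity of $\mathrm DF$ on $\Omega$, and the values at $p'=p$ are immediate. Identity (2.1) is the fundamental theorem of calculus for $t\mapsto F(p+t(p'-p))$. ∎

## 3 Estimates for the ImFT

**Theorem 3.1** ([5, Theorem 3.3]). *Let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be open, and let $f:U\times V\to\mathbb R^m$ be $\mathcal C^2$. Suppose that $A:=\mathrm D_yf(x_0,y_0)$ is invertible at a point $(x_0,y_0)\in U\times V$. Put*

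$$
w_0:=f(x_0,y_0),\qquad M_y:=\|A^{-1}\|,\qquad L_x:=\|\mathrm D_xf(x_0,y_0)\|.
$$

*Let $K_{xx}$, $K_{xy}$ and $K_{yy}$ be the suprema of $\|\mathrm D_x^2f\|$, $\|\mathrm D_x\mathrm D_yf\|$ and $\|\mathrm D_y^2f\|$ over a set $\mathsf B(x_0,R_x)\times\mathsf B(y_0,R_y)\subset U\times V$. Suppose that $0<r_x<R_x$ and $0<r_y<R_y$ satisfy*

$$
\tfrac12K_{xx}r_x^2+K_{xy}r_xr_y+\tfrac12K_{yy}r_y^2<\frac{r_y}{M_y}-L_xr_x, \tag{3.1a}
$$

$$
K_{xy}r_x+K_{yy}r_y<\frac1{M_y}. \tag{3.1b}
$$

*Then for every $x\in\mathsf B(x_0,r_x)$, the equation $f(x,y)=w_0$ has exactly one solution $y=g(x)$ in $\mathsf B(y_0,r_y)$. The map $g$ is $\mathcal C^2$, the derivative $\mathrm D_yf(x,g(x))$ is invertible, and*

$$
\mathrm Dg(x)=-\big(\mathrm D_yf(x,g(x))\big)^{-1}\mathrm D_xf(x,g(x)). \tag{3.2}
$$

*Proof.* Translate so that $x_0=0$ and $y_0=0$. We apply Lemma 2.1 to

$$
F:=A^{-1}(f-w_0)\quad\text{on}\quad \Omega:=\operatorname{cl}\mathsf B(0,r_x)\times\operatorname{cl}\mathsf B(0,r_y).
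$$

The solutions of $f=w_0$ are the zeros of $F$. At the origin we have $F(0)=0$, $\mathrm D_yF(0)=I$ and $\|\mathrm D_xF(0)\|\le M_yL_x$. Set

$$
\alpha:=M_y(K_{xx}r_x+K_{xy}r_y),\qquad \beta:=M_y(K_{xy}r_x+K_{yy}r_y).
$$

Condition (3.1b) says that $\beta<1$.

Let $p\in\Omega$. By the chain rule, the maps $t\mapsto\mathrm D_xF(tp)$ and $t\mapsto\mathrm D_yF(tp)$ on $[0,1]$ have derivatives of norm at most $\alpha$ and $\beta$, respectively. Hence

$$
\|\mathrm D_xF(tp)\|\le M_yL_x+t\alpha,\qquad \|I-\mathrm D_yF(tp)\|\le t\beta .
$$

In particular $\|I-\mathrm D_yF\|\le\beta$ throughout $\Omega$. Averaging gives, for all $p,p'\in\Omega$,

$$
\|P(0,p)\|\le M_yL_x+\frac\alpha2,\qquad \|I-Q(0,p)\|\le\frac\beta2,\qquad \|I-Q(p,p')\|\le\beta. \tag{3.3}
$$

**Existence:** For every $p=(x,y)\in\Omega$, identity (2.1) between $0$ and $p$ gives $y-F(p)=(I-Q(0,p))y-P(0,p)x$. Therefore

$$
\|y-F(p)\|\le\frac\beta2\,r_y+\Big(M_yL_x+\frac\alpha2\Big)r_x<r_y, \tag{3.4}
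$$

where the last inequality is a rearrangement of (3.1a).

Now fix $x\in\mathsf B(0,r_x)$, and choose $y$ to minimize $\|F(x,\cdot)\|$ on the compact ball $\operatorname{cl}\mathsf B(0,r_y)$. Put $p:=(x,y)$ and $p':=(x,\,y-F(p))$. Then $p'\in\Omega$ by (3.4), and (2.1) reads $F(p')=(I-Q(p,p'))F(p)$. By minimality and (3.3),

$$
\|F(p)\|\le\|F(p')\|\le\beta\|F(p)\|.
$$

Thus $F(p)=0$, and (3.4) gives $\|y\|<r_y$.

**Uniqueness:** If $Q(p,p')v=0$, then $\|v\|\le\beta\|v\|$ by (3.3), so $v=0$. Hence every $Q(p,p')$ is invertible, and so is $\mathrm D_yf(p)=AQ(p,p)$. Put $S:=-Q^{-1}P$. For any two zeros $p=(x,y)$ and $p'=(x',y')$ of $F$ in $\Omega$, identity (2.1) becomes

$$
y'-y=S(p,p')(x'-x). \tag{3.5}
$$

Taking $x'=x$ gives $y'=y$.

**Regularity:** The map $S$ is continuous on the compact set $\Omega\times\Omega$, and hence bounded. So $g$ is Lipschitz by (3.5). Consequently, with $p=(x,g(x))$ and $p'=(x',g(x'))$, we have $S(p,p')\to S(p,p)$ as $x'\to x$. Then (3.5) says that

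$$
g(x')-g(x)=S(p,p)(x'-x)+o(\|x'-x\|).
$$

Since $S(p,p)=-(\mathrm D_yf(p))^{-1}\mathrm D_xf(p)$, this is (3.2). The right side of (3.2) is continuous, so $g$ is $\mathcal C^1$. That right side is then $\mathcal C^1$, so $g$ is $\mathcal C^2$. ∎

**Remark 3.2.** We compare this proof with the earlier arguments.

(3.2a) The table lists what each argument uses beyond estimates on the first derivatives.

| Step | Degree proof [5] | Contraction method | This article |
|---|---|---|---|
| Use of (3.1a) | Taylor remainder, homotopy to an affine map | Taylor remainder | (2.1) |
| Existence | Brouwer degree, Poincaré–Bohl theorem | Banach's theorem | (2.1) at a minimizer |
| Uniqueness | Inverse Function Theorem, signed count of zeros | Contraction property | (2.1) at two zeros |
| Regularity | Local ImFT | Local ImFT, or smooth dependence of fixed points | (2.1) at two zeros |

(3.2b) The case $K_{xx}=K_{xy}=L_x=0$, which is treated separately in [5], needs no special attention here.

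(3.2c) The local ImFT for $\mathcal C^2$ maps is a consequence of the proof. Indeed, the three suprema are finite for small $R_x$ and $R_y$. Both inequalities (3.1) then hold if one chooses first $r_y$ and then $r_x$ small enough.

## 4 Applications

We now apply Theorem 3.1 and the bound (3.4) to determine which radii the five constants can certify. This section is not needed for the proof above. Assume that the constants are finite, and define

$$
\varphi(s,t):=\frac t{M_y}-L_xs-\tfrac12K_{xx}s^2-K_{xy}st-\tfrac12K_{yy}t^2 .
$$

Conditions (3.1a) and (3.1b) say that $\varphi(r_x,r_y)>0$ and $\partial_t\varphi(r_x,r_y)>0$.

### 4.1 Removing the Second Inequality

In [5], condition (3.1b) is imposed to secure uniqueness. It can be omitted, for the same reason that uniqueness in Kantorovich's theorem extends up to the larger root of the majorant polynomial [7].

**Corollary 4.1.** *Theorem 3.1 remains true if (3.1a) and (3.1b) are replaced by the single condition $\varphi(r_x,r_y)\ge0$.*

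*Proof.* We keep the notation of the preceding proof. The first inequality in (3.4) can be written as

$$
\|y-F(p)\|\le r_y-M_y\varphi(r_x,r_y).
$$

Its derivation uses neither (3.1) nor the strict positivity of $r_y$. Applying it with $\|y\|$ in place of $r_y$, we find that

$$
\varphi(r_x,\|y\|)\le0\quad\text{for every zero }(x,y)\in\Omega\text{ of }F. \tag{4.1}
$$

Suppose first that $\varphi(r_x,r_y)>0$. Since $\varphi(r_x,0)\le0$, there is a largest $\rho\in[0,r_y)$ with $\varphi(r_x,\rho)\le0$. The mean value theorem gives $r\in(\rho,r_y)$ with $\partial_t\varphi(r_x,r)>0$, and $\varphi(r_x,r)>0$ by the choice of $\rho$. Thus Theorem 3.1 applies to $(r_x,r)$. By (4.1), every zero in $\Omega$ has $\|y\|\le\rho<r$, so the conclusions also hold for $(r_x,r_y)$.

If $\varphi(r_x,r_y)=0$, then for $0<\lambda<1$ we have

$$
\varphi(\lambda^2r_x,\lambda r_y)\ge(\lambda-\lambda^2)\frac{r_y}{M_y}>0 .
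$$

The conclusions therefore hold on each of the nested open sets $\mathsf B(0,\lambda^2r_x)\times\mathsf B(0,\lambda r_y)$. They pass to the union of these sets, which is $\mathsf B(0,r_x)\times\mathsf B(0,r_y)$. ∎

### 4.2 Optimality of the Estimate

**Proposition 4.2.** *Let $M_y>0$, $L_x,K_{xx},K_{xy},K_{yy}\ge0$ and $r_x,r_y>0$ satisfy $\varphi(r_x,r_y)<0$. Then there is a polynomial $f:\mathbb R\times\mathbb R\to\mathbb R$ with exactly these five constants for which the conclusion of Theorem 3.1 fails.*

*Proof.* Take $f=\varphi$ with base point $(0,0)$; it has the stated constants for all $R_x$ and $R_y$. The conclusion would require, for each $s\in(0,r_x)$, that $\varphi(s,\cdot)$ have exactly one zero in $(-r_y,r_y)$ and that this zero be simple.

If $M_yK_{xy}r_x>1$, take $s=1/(M_yK_{xy})$. Then $\varphi(s,\cdot)\le0$ everywhere, so it has no simple zero.

Otherwise, take $s\in(0,r_x)$ so close to $r_x$ that $\varphi(s,r_y)<0$. Since $K_{xy}s\le1/M_y$, we also have $\varphi(s,-r_y)\le\varphi(s,r_y)<0$. A simple zero in $(-r_y,r_y)$ would force a positive value there, and hence a second zero. ∎

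## 5 Conclusion

The explicit domain of Jindal, Chatterjee and Banavar for finite-dimensional $\mathcal C^2$ implicit functions follows from one secant identity. Their first inequality keeps a Newton step inside the ball, and their second keeps the secant slopes in $y$ close to the identity. These two facts give existence, uniqueness and regularity. The same estimate shows that, for radii below $R_x$ and $R_y$, the five constants guarantee the conclusion exactly when $\varphi(r_x,r_y)\ge0$.
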